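\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sS}{\mathcal S}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\begin{document}
\title{The least favorable noise for a generic smooth signal\\ is discrete at non-integer variance ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A noise $Y$, independent of a signal $X$, is least favorable if it maximizes $E(X-E[X|X+Y])^2$ subject to $\var Y\le t\var X$. For integer $t$, a sum of $t$ independent copies of $X$ is known to be least favorable. We prove that for a Baire-generic positive Schwartz density of $X$ these are the only continuous solutions: for every non-integer $t>0$, every least favorable noise is supported on a sequence of isolated points. For every finite mixture of normal laws with a common variance, we prove that a least favorable noise is either the $t$-th convolution power of the signal or discrete in the same sense. Both results come from a rigidity theorem for predictors with exactly quadratic risk. We also solve the problem for a uniform signal when $t\le1$, which shows that the dichotomy does not extend to all signals.
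\end{abstract}

\noindent{\bf Keywords}: Least favorable noise, discrete extremal distribution, normal mixture, convolution power, entire function.\\[4pt]
{\bf MSC 2020 Subject Codes}: Primary: 60E05, 62C20. Secondary: 60E10, 30D15.

\section{Introduction.}

Let $X$ be a random variable with variance $\sigma^2\in(0,\infty)$, which we see only through $S=X+Y$, where the noise $Y$ is independent of $X$. Ernst, Kagan and Rogers \cite{EKR} asked which noise of a given size makes $X$ hardest to predict, that is, which $Y$ attains
\begin{equation}\label{problem}
M(\ep)=\sup\bigl\{E(X-E[X|X+Y])^2:\ EY=0,\ \var Y\le\ep\bigr\}.
\end{equation}
Such a $Y$, or its law, is called \emph{least favorable}. Huang \cite{Huang} proved that one always exists. Write $t=\ep/\sigma^2$. The best linear predictor gives
\begin{equation}\label{linear}
M(\ep)\le \frac{\sigma^2t}{1+t}.
\end{equation}
It is shown in \cite{EKR} that equality holds if $t$ is an integer or if $X$ is infinitely divisible. In both cases it is attained by the $t$-th convolution power of the centered signal. The other solutions computed in \cite{EKR}, for lattice signals, are irregular, and one has a gap in the middle of its support. This suggests three questions.
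\begin{description}
\item[Question 1:] What takes the place of the convolution power when that power does not exist?
\item[Question 2:] Does a smooth signal usually have a smooth least favorable noise?
\item[Question 3:] Do all signals behave in the same way?
\end{description}

We call a law \emph{discrete} if its closed support is a doubly infinite sequence $\cdots<y_{-1}<y_0<y_1<\cdots$ with no finite accumulation point. In Section \ref{Smix} we answer Question 1 for every finite mixture of normal laws with a common variance: if the convolution power does not exist, then every least favorable noise is discrete (Theorem \ref{Tmix}). The answer to Question 2 is `No'. For a residual set of positive Schwartz densities, the least favorable noise has a smooth density when $t$ is an integer, and is discrete for \emph{every} other $t$ (Theorem \ref{Tgen}, in Section \ref{Sgen}). The answer to Question 3 is also `No', as a new explicit solution in Section \ref{Sex} shows. We do not locate the atoms, nor prove uniqueness in the discrete case.

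The main work is in Section \ref{Srig}. Optimality makes the risk of the predictor agree with a quadratic on the support of the noise (Section \ref{Sopt}). We show that, for the mixtures above, only a linear predictor can have this quadratic as its risk on the whole line.

We close with a few words on related work. The link between linear prediction and powers of characteristic functions is studied in \cite{AVR}. Akyol, Rose and Ba\c{s}ar \cite{ARB} met problem \eqref{problem} in the study of jamming, and left open the description of the worst noise when the power does not exist. Since $X-E[X|S]=E[Y|S]-Y$, the problem also asks for a least favorable prior in a location model under a variance constraint.

The use of analyticity to prove that extremal laws are discrete goes back to \cite{Ghosh,Smith}; see also \cite{CS,DJ,DBPS}. If the support accumulates, the optimality condition becomes an identity, which is then usually refuted by its growth at infinity. That is impossible here, because the identity is true whenever $t$ is an integer. The nearest analogue we know is the discreteness of capacity-achieving inputs for certain non-Gaussian channels under a power constraint; see \cite{Das} and the discussion in \cite{FA}. There the identity is linear in the logarithm of the output density. Ours is a nonlinear differential-difference equation. We treat it with tools borrowed from function theory: rescaling of subharmonic functions, P\'olya peaks, and Stieltjes' electrostatic view of the zeros of a polynomial.

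\section{What optimality requires.}\label{Sopt}

Let $\sS_+$ be the set of strictly positive probability densities in the Schwartz space $\sS$. Suppose that $X$ has density $f\in\sS_+$ and that $Y$ has law $g$, and put
\[
m_j(s)=\int(s-y)^jf(s-y)\,g(dy),\qquad \lambda(s)=\frac{m_1(s)}{m_0(s)}=E[X|S=s].
\]
The \emph{risk} of the predictor $\lambda$ is
\[
R(y)=E\bigl(X-\lambda(X+y)\bigr)^2,
\]
and the prediction error is
\begin{equation}\label{D}
D(f,g)=\int R\,dg=\int\Bigl(m_2-\frac{m_1^2}{m_0}\Bigr)ds.
\end{equation}
Theorem 1 of \cite{EKR} gives a sufficient condition for optimality. We need its converse, which for positive $f$ follows by a standard perturbation. The fact that the variance constraint is active is due to \cite{Huang}.

\begin{proposition}\label{Popt}
Let $f\in\sS_+$, and let $g$ be least favorable for $\ep>0$. Then $g$ has variance $\ep$, its support is unbounded above and below, and $R\in C^\infty(\R)$. There is $\gamma\in(0,1)$ such that
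\begin{equation}\label{KKT}
R(y)\le Q(y):=M(\ep)+\gamma(y^2-\ep)\qquad(y\in\R),
\end{equation}
with equality on the support of $g$.
\end{proposition}

\noindent{\sc Proof.} The error $D(f,g)$ is an infimum, over predictors, of linear functions of $g$. It is therefore concave in $g$, and $M$ is concave. Let $\gamma$ be a supergradient of $M$ at $\ep$. By \eqref{linear}, $\gamma\le M(\ep)/\ep<1$. Also $\gamma>0$, because $M(k\sigma^2)=\sigma^2k/(1+k)\to\sigma^2>M(\ep)$ as $k\to\infty$ through the integers. Since $D$ is unchanged by a shift of the noise, every law $g'$ of finite variance satisfies
\begin{equation}\label{super}
D(f,g')\le M(\ep)+\gamma\Bigl(\int y^2\,dg'-\ep\Bigr).
\end{equation}
The choice $g'=g$ shows that $g$ has variance $\ep$.

Now take $g'=(1-\eta)g+\eta\delta_y$, with predictor $\lambda_\eta$ and risk $R_\eta$. Then $D(f,g')\ge(1-\eta)M(\ep)+\eta R_\eta(y)$, so \eqref{super} gives $R_\eta(y)\le Q(y)$. As $\eta\downarrow0$ we have $\lambda_\eta\to\lambda$ pointwise, because $m_0>0$. Fatou's lemma yields \eqref{KKT}.

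It follows that $E\lambda(X+y)^2\le4EX^2+2y^2$, and so
\begin{equation}\label{tempered}
\int_y^{y+1}\lambda(s)^2\,ds\le\frac{4EX^2+2y^2}{\min_{[0,1]}f}.
\end{equation}
We may therefore differentiate
\begin{equation}\label{Rformula}
R(y)=EX^2+\int\bigl\{\lambda(s)^2-2(s-y)\lambda(s)\bigr\}f(s-y)\,ds
\end{equation}
under the integral any number of times. The continuous functions $R\le Q$ have the same $g$-integral, so they agree on the support of $g$.

Finally, if $Y\le K$ almost surely, then $\lambda(s)\ge s-K$, and $R(y)\ge(y-K)^2$ for $y\ge K$. This contradicts \eqref{KKT}, since $\gamma<1$. Likewise $Y$ is not bounded below.\hfill$\square$

\section{Can a nonlinear predictor have quadratic risk?}\label{Srig}

\begin{defin}
We call $X$ a \emph{normal mixture} if $X=\xi+\tau N$, where $\tau>0$, $N$ is standard normal, and $\xi$ is independent of $N$ and takes finitely many values $\mu_1<\dots<\mu_n$, with probabilities $\pi_1,\dots,\pi_n>0$.
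\end{defin}

\begin{theorem}\label{Trig}
Let $X$ be a normal mixture with $EX=0$, and let $Y$ be any random variable independent of $X$. If $R(y)=\alpha+b^2y^2$ for all $y\in\R$, where $b>0$, then $\lambda(s)=bs$.
\end{theorem}

The proof occupies this section. We continue $\lambda$ to the complex plane and show that $\lambda(z)-bz$ decays away from the imaginary axis. We then show that it is rational, and finally that it has no poles. Rescaling $X$ and $Y$ together, we may assume that $\tau=1$. Constants may depend on the laws of $X$ and $Y$.

\subsection{The equation.}

Let $\phi$ be the standard normal density, and define the entire functions
\[
q(z)=\int\phi(z-y)\,g(dy),\qquad p(z)=\sum_j\pi_jq(z-\mu_j).
\]
Both are positive on $\R$, where $p=m_0$, and
\begin{equation}\label{ridge}
|q(z)|\le e^{(\im z)^2/2}\,q(\re z)\le e^{(\im z)^2/2}.
\end{equation}
Thus $\lambda$ extends to the meromorphic function
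\begin{equation}\label{lam}
\lambda(z)=\frac1{p(z)}\sum_j\pi_j\bigl\{\mu_jq(z-\mu_j)-q'(z-\mu_j)\bigr\}.
\end{equation}

For real $s$, let $\ell(s)=-p'(s)/p(s)=E[N|S=s]$. Then $\lambda-\ell$ is bounded, and differentiation gives
\[
\ell'(s)=1-\var(N|S=s)\le1,\qquad\lambda'(s)=1-\cov(X,N|S=s).
\]
We have $E[e^{N^2/2}|S=s]=1/(\sqrt{2\pi}\,p(s))\le Ce^{s^2}$, so Jensen's inequality gives $E[N^2|S=s]\le C(1+s^2)$. Hence $\ell$ and $\lambda$ grow at most linearly on $\R$, and $\lambda'$ at most quadratically.

Gaussian integration by parts now shows that $R=1+\phi*\Psi$, where $\Psi$ is the left side of \eqref{E} below. Convolution with $\phi$ is injective on continuous functions of polynomial growth. So, for some constant $c$,
\begin{equation}\label{E}
\sum_j\pi_j\bigl\{(\lambda(s+\mu_j)-\mu_j)^2-2\lambda'(s+\mu_j)\bigr\}=b^2s^2+c.
\end{equation}
This holds on $\R$, and hence on $\C$ as an identity between meromorphic functions.

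We shall use the notation
\[
h(z)=\lambda(z)-bz,\qquad v(z)=q(z)e^{bz^2/2},\qquad\kappa=-\frac{v'}v,\qquad\Delta=\{\mu_i-\mu_j:1\le i,j\le n\}.
\]
Since $\sum\pi_j\mu_j=0$, expanding the squares in \eqref{E} gives
\begin{equation}\label{Eh}
|s|\,\Bigl|\sum_j\pi_jh(s+\mu_j)\Bigr|\le C\Bigl(1+\sum_j\bigl\{|h(s+\mu_j)|^2+|h'(s+\mu_j)|\bigr\}\Bigr).
\end{equation}

\subsection{The real axis.}

We claim that $\ell(s)/s\to b$ as $s\to+\infty$. Take any $s_k\to+\infty$. The functions $x\mapsto\ell(s_k+x)/s_k$ are bounded in modulus by $C(1+|x|)$ and have derivative at most $1/s_k$. By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $L$, which is bounded because $\ell$ grows at most linearly. Dominated convergence in $R(s_k+y)/s_k^2$ gives
\[
E\,L(X+y)^2=b^2\qquad(y\in\R).
\]
Letting $y\to\pm\infty$, we find $|L(\pm\infty)|=b$. By monotonicity $|L|\le b$, and therefore $|L|=b$ almost everywhere. In particular, $L(0)\le0$ implies $L(1)=-b$.

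It follows that, for all large $s$, the inequality $\ell(s)\le0$ implies $\ell(s+1)\le-1$. If $\ell(s)\le0$ for one such $s$, then induction and $\ell'\le1$ give $\ell\le0$ on $[s+1,\infty)$. This is impossible, since $p$ is positive and integrable. So $\ell$ is eventually positive, every limit $L$ is identically $b$, and the claim follows.

By reflection, $\ell(s)/s\to b$ also as $s\to-\infty$. Hence $\log p(s)=-bs^2/2+o(s^2)$. Since $\pi_1q(s)\le p(s+\mu_1)$, we obtain from \eqref{ridge}
\begin{equation}\label{vbound}
\log|v(z)|\le\tfrac12(\im z)^2+o(|z|^2)\qquad(|z|\to\infty).
\end{equation}

\subsection{Two lemmas.}

Off the real axis, cancellation in $p$ could make $\lambda$ very large. The first lemma describes points at which one term of $p$ dominates the others.

\begin{lemma}\label{Ldom}
Let $r\to\infty$, and let $s=O(r)$ be complex numbers such that, for every $d\in\Delta$,
\[
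\log\Bigl|\frac{q(s+d)}{q(s)}\Bigr|=-d\theta r+o(r),\qquad|\kappa(s+d)|+|\kappa'(s+d)|=O(r^2).
\]
Here $\theta$ is real, independent of $d$, of constant sign and bounded away from zero. Put $\mu=\mu_n$ if $\theta>0$ and $\mu=\mu_1$ if $\theta<0$. Then, for large $r$ and each $i$, we have $p(s+\mu_i)\ne0$ and
\begin{equation}\label{dom}
\begin{aligned}
h(s+\mu_i)&=(1-b)\mu+\kappa(s+\mu_i-\mu)+O(1/r),\\
h'(s+\mu_i)&=\kappa'(s+\mu_i-\mu)+O(1/r).
\end{aligned}
\end{equation}
Consequently
\begin{equation}\label{Ek}
|s|\,\Bigl|(1-b)\mu+\sum_i\pi_i\kappa(s+\mu_i-\mu)\Bigr|
\le C\Bigl(1+\sum_{d\in\Delta}\bigl\{|\kappa(s+d)|^2+|\kappa'(s+d)|\bigr\}\Bigr).
\end{equation}
The conclusions are uniform in $s$ whenever the hypotheses are.
\end{lemma}

\noindent{\sc Proof.} Write \eqref{lam} as $\lambda=\sum w_j(\mu_j+\psi_j)$, where
\[
w_j(z)=\frac{\pi_jq(z-\mu_j)}{p(z)},\qquad\psi_j(z)=b(z-\mu_j)+\kappa(z-\mu_j).
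\]
Then $\sum w_j=1$ and $w_j'=w_j(\sum_lw_l\psi_l-\psi_j)$. At $z=s+\mu_i$, the term of $p$ with $\mu_j=\mu$ exceeds the others in modulus by a factor exponential in $r$. So its weight is exponentially close to $1$, while the other weights and all the $w_j'$ are exponentially small. Since $\psi_j$ and $\psi_j'$ are $O(r^2)$, we get \eqref{dom}. Substitution in \eqref{Eh} gives \eqref{Ek}.\hfill$\square$

\medskip
We shall verify the first hypothesis of the lemma from the identity
\begin{equation}\label{ratio}
\log\Bigl|\frac{q(s+d)}{q(s)}\Bigr|=\log\Bigl|\frac{v(s+d)}{v(s)}\Bigr|-bd\re s-\tfrac12bd^2.
\end{equation}
We also need two standard facts. Zeros are counted with multiplicity.
\begin{enumerate}
\item[(A)] Let $u$ be entire, with $\log|u|\le T$ on $|z|\le4r$ and $\log|u(0)|\ge-T$. Then $u$ has at most $CT$ zeros $a$ with $|a|\le2r$, and on $|z|\le r$
\[
\frac{u'(z)}{u(z)}=\sum_{|a|\le2r}\frac1{z-a}+G(z),\qquad|G|\le\frac{CT}r,\quad|G'|\le\frac{CT}{r^2},
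\]
with $C$ absolute. This follows from Jensen's formula and the Borel--Carath\'eodory inequality; see \cite[\S3.9]{Titch}.

\item[(B)] Let $V_k$ be subharmonic functions on a plane domain that are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $V$. Whenever such convergence holds, $\nabla V_k\to\nabla V$ in $L^1_{\rm loc}$, and $\limsup_k\max_KV_k\le\max_KV$ for compact $K$. See \cite[Theorems 3.2.12 and 3.2.13]{Hor}.
\end{enumerate}
In the rest of this section, $x$ and $y$ denote the real and imaginary parts of $z$.

\begin{lemma}\label{Lscale}
Suppose that $r_k\to\infty$, $T_k\to\infty$, and the functions $V_k(z)=T_k^{-1}\log|v(r_kz)|$ are locally uniformly bounded above. Then, along a subsequence, $V_k\to V$ in $L^1_{\rm loc}(\C)$, where $V$ is subharmonic and $V(0)\ge0$. Put $W=V_x-iV_y$. The subsequence can be chosen so that, for almost every $z$ and all $d\in\Delta$,
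\begin{gather*}
\frac{r_k}{T_k}\kappa(r_kz+d)\to-W(z),\qquad
\frac{r_k}{T_k}\log\Bigl|\frac{v(r_kz+d)}{v(r_kz)}\Bigr|\to d\,V_x(z),\\
\frac{r_k^2}{T_k^2}\kappa'(r_kz+d)\to0.
\end{gather*}
\end{lemma}

\noindent{\sc Proof.} Since $V_k(0)\to0$, fact (B) provides $V$, with $V(0)\ge0$. It is enough to prove the three limits locally in measure. By (B), $(r_k/T_k)\kappa(r_kz)\to-W$ in $L^1_{\rm loc}$. Translation is continuous in $L^1_{\rm loc}$, so the first limit holds in $L^1_{\rm loc}$, uniformly for $d$ in bounded real intervals. Integrating its real part with respect to $d$ gives the second.

On a fixed disc, (A) gives $r_k^2|\kappa'(r_kz)|\le CT_k+\sum_a|z-a|^{-2}$, where the sum has $O(T_k)$ terms. The function $|z|^{-3/2}$ is locally integrable. Hence the integral of $|r_k^2\kappa'(r_kz)/T_k^2|^{3/4}$ over the disc is $O(T_k^{-1/2})$, which proves the third limit.\hfill$\square$

\subsection{The function $v$ has exponential type.}

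Let $T(r)=\max_{|z|\le r}\log^+|v(z)|$. We first prove that
\begin{equation}\label{minimal}
T(r)=o(r^2).
\end{equation}
Take any $r_k\to\infty$ and apply Lemma \ref{Lscale} with $T_k=r_k^2$. By \eqref{vbound} this is allowed, and $V\le y^2/2$. By \eqref{ratio}, Lemma \ref{Ldom} applies to $s=r_kz$ with $\theta=bx-V_x(z)$, at almost every $z$ where this number is not zero. At such a point, divide \eqref{E} by $r_k^2$ and use \eqref{dom}. The limit is $(bz-W)^2=b^2z^2$, so $W=0$ or $W=2bz$. Thus, almost everywhere,
\begin{equation}\label{three}
\nabla V=0,\qquad\text{or}\qquad V_x=bx,\qquad\text{or}\qquad V_x=2bx.
\end{equation}

In particular $V_x\ge0$ almost everywhere on the right half-plane. There the translates $V(\cdot+j)$ increase with $j$ almost everywhere, and are bounded above by $y^2/2$. So they converge in $L^1_{\rm loc}$ to a function $V_+\le y^2/2$. By (B), their gradients converge in $L^1_{\rm loc}$ too. By \eqref{three}, almost every value of $|\nabla V(\cdot+j)|$ is either $0$ or at least $bj$. Being locally bounded in $L^1$, these gradients tend to zero locally in measure. Hence $V_+$ is a constant, and the constant is at most $0$.

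Thus $V\le0$ almost everywhere on the right half-plane, and likewise on the left. As $V$ is subharmonic and $V(0)\ge0$, it vanishes identically. By (B), $T(r_k)/r_k^2\to0$ along the subsequence, and \eqref{minimal} follows.

Next we improve this to
\begin{equation}\label{type}
T(r)=O(r).
\end{equation}
Suppose not. By \eqref{minimal}, we can choose $r_k$ to maximize $T(r)/(r+r^2/k)$ over $r\ge1$. Put $T_k=T(r_k)$. The maxima tend to infinity, so $T_k/r_k\to\infty$ and $r_k\to\infty$. Maximality gives $T(Ar_k)\le\max(A,A^2)T_k$ whenever $Ar_k\ge1$. Lemma \ref{Lscale} and (B) therefore yield a limit $V$ with
\[
V(z)\le\max(|z|,|z|^2),\qquad\max_{|z|\le1}V\ge1.
\]
Such a $V$ is not constant.

On the other hand, $T_k/r_k=o(r_k)$. So, by \eqref{ratio}, Lemma \ref{Ldom} applies to $s=r_kz$ with $\theta=bx$, for almost every $z$. The left side of \eqref{Ek} is $T_k(|zW(z)|+o(1))$, and the right side is $O(T_k^2/r_k^2)=o(T_k)$. Hence $W=0$ almost everywhere, and $V$ is constant. This contradiction proves \eqref{type}.

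\subsection{Away from the imaginary axis.}

For $0<\eta<1$, let $\Omega_\eta=\{z:|\re z|\ge\eta|z|\}$. We show that $v$ has only finitely many zeros in $\Omega_\eta$. Constants may now depend on $\eta$.

Take $s_0\in\Omega_\eta$ with $r=|s_0|$ large, and work in the disc $|s-s_0|\le\eta r/2$. There $|\re s|\ge\eta r/2$. Put
\[
\Sigma(s)=\sum_{d\in\Delta}\ \sum_{|a|\le4r}\frac1{|s+d-a|},
\]
where $a$ runs over the zeros of $v$. By \eqref{type} and (A), there are $O(r)$ terms, and for $d\in\Delta$
\begin{gather*}
|\kappa(s+d)|\le C+\Sigma(s),\qquad|\kappa'(s+d)|\le C+\Sigma(s)^2,\\
\Bigl|\log\Bigl|\frac{v(s+d)}{v(s)}\Bigr|\Bigr|\le C(1+\Sigma(s)).
\end{gather*}
For the last bound, write $v$ as $\exp(\int G)\prod(z-a)$, and apply $\log|1+w|\le|w|$ to each factor $(s+d-a)/(s-a)$ and to its reciprocal. Therefore Lemma \ref{Ldom} applies, with $\theta=b\re s/r$, uniformly at the points of the disc where $\Sigma(s)\le\sqrt r$. At those points,
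\begin{equation}\label{small}
\Bigl|(1-b)\mu+\sum_i\pi_i\kappa(s+\mu_i-\mu)\Bigr|\le\frac{C(1+\Sigma(s)^2)}r.
\end{equation}

Let $Z(\rho)$ be the number of zeros of $v$ in $|s-s_0|<\rho$. Suppose that $\Sigma\le A\le\sqrt r$ on a circle $|s-s_0|=\rho\le\eta r/2$. Integrate the function on the left of \eqref{small} around this circle. The $\pi_i$ are positive, so the residues cannot cancel, and the argument principle gives
\begin{equation}\label{count}
Z\bigl(\rho-(\mu_n-\mu_1)\bigr)\le C\rho\,(1+A^2)/r.
\end{equation}

Suitable circles are easy to find. Given $H>0$ and points $c_1,\dots,c_J$, there is $\rho\in[H,2H]$ such that
\[
\sum_l\frac1{|s-c_l|}\le\sum_l\frac1{\bigl|\rho-|c_l-s_0|\bigr|}\le\frac{CJ^{11/10}}H\qquad\text{on }|s-s_0|=\rho.
\]
Indeed, the power $10/11$ of the middle sum has average at most $CJH^{-10/11}$ over $\rho\in[H,2H]$.

We use this twice, taking the $c_l$ among the points $a-d$. With $H=\eta r/4$ we obtain $A=O(r^{1/10})$, so \eqref{count} gives $Z(\eta r/5)=O(r^{1/5})$. Now take $H=\sqrt r$, and choose the circle using only these $O(r^{1/5})$ nearby zeros. They contribute $O(r^{11/50-1/2})$ to $\Sigma$, and the remaining zeros contribute $O(1)$. So $A=O(1)$, and \eqref{count} gives $Z(\sqrt r/2)=O(r^{-1/2})$. Thus $v(s_0)\ne0$ when $r$ is large, as claimed.

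Since $\eta$ is arbitrary, every zero of $v$ lies at distance at least a constant multiple of $|s|$ from any large $s\in\Omega_\eta$. Hence $\Sigma(s)=O(1)$ for such $s$, taking $r=|s|$. By \eqref{dom}, $h$ is holomorphic and bounded in the far part of every $\Omega_\eta$. Cauchy's estimate, applied in $\Omega_{\eta/2}$, gives $h'(s)=O(1/|s|)$ in $\Omega_\eta$. Then $h(s+\mu_j)=h(s)+O(1/|s|)$, and \eqref{Eh} gives
\begin{equation}\label{decay}
h(s)=O(1/|s|)\qquad\text{as }s\to\infty\text{ in }\Omega_\eta,\text{ for every }\eta.
\end{equation}

\subsection{The poles.}

By \eqref{decay}, each horizontal line contains only finitely many poles of $\lambda$. We use the following observation. If a function $\chi$ on such a line has finite support, and
\[
\sum_j\pi_j\chi(s+\mu_j)=0\quad\text{for all $s$ on the line,}
\]
then $\chi=0$. Otherwise we could take $s+\mu_1$ to be the rightmost point of its support.

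Let $k$ be the largest order of a pole on a given line, and let $c(a)$ be the coefficient of $(z-a)^{-k}$ in the expansion of $\lambda$ at $a$. If $k\ge2$, then $2k>k+1$, and the terms of order $2k$ in \eqref{E} show that the observation applies to $\chi=c^2$. This is absurd, so $k=1$. The terms of order two now show that it applies to $\chi=c^2+2c$. Hence, at every pole $a$,
\[
\lambda(z)=-\frac2{z-a}+\beta(a)+O(z-a).
\]
The terms of order one give $\sum\pi_j\{\beta(s+\mu_j)-\mu_j\}=0$, the sum being over those $j$ for which $s+\mu_j$ is a pole. Take imaginary parts, and apply the observation to $\im\beta$, extended by zero. We conclude that
\begin{equation}\label{real}
\beta(a)\text{ is real at every pole }a.
\end{equation}

We next show that $h$ is rational. By the Phragm\'en--Lindel\"of theorem \cite{Levin}, an entire function of finite order that grows at most polynomially along each non-vertical ray from the origin is a polynomial. (Finitely many such rays cut the plane into sufficiently narrow sectors.)

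The poles of $h$ are zeros of $p$, which has order at most two. Let $\Pi$ be the Weierstrass product, formed with factors of genus two, that has a simple zero at each pole. Then $P=h+2\Pi'/\Pi$ is entire. It is a quotient of entire functions of finite order, and so has finite order. Far along a non-vertical ray, \eqref{decay} shows that $|z-a|\ge\delta|a|$ for some $\delta>0$ and all poles $a$. Since $\sum|a|^{-3}<\infty$, we have there
\[
\frac{\Pi'(z)}{\Pi(z)}=\sum_a\frac{z^2}{a^2(z-a)}=O(|z|^2).
\]
So $P$ is a polynomial. The entire function $u(z)=\Pi(z)\exp(-\frac12\int_0^zP)$ therefore has finite order, and $h=-2u'/u$. By \eqref{decay}, $u$ grows at most polynomially along non-vertical rays, so it too is a polynomial. Thus
\[
\lambda(z)=bz-\sum_a\frac2{z-a},
\]
and the sum is finite.

The function $\lambda$ is finite and real on $\R$, so its poles come in non-real conjugate pairs. If there are any, let $a$ be one with the largest imaginary part. Then
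\[
\im\beta(a)=b\im a+2\sum_{a'\ne a}\frac{\im(a-a')}{|a-a'|^2}>0,
\]
which contradicts \eqref{real}. Hence there are no poles, and $\lambda(z)=bz$. Theorem \ref{Trig} is proved.\hfill$\square$

\section{Normal mixtures.}\label{Smix}

Shifting $X$ changes neither the problem nor the risk, so let $EX=0$. Write $\hat f$ and $\hat g$ for characteristic functions. We call a law $g$ the \emph{$t$-th convolution power} of $X$ if $\hat g=\hat f^{\,t}$ near the origin. Taking Fourier transforms in $m_1=bs\,m_0$ gives the familiar criterion, for noise of finite variance:
\begin{equation}\label{ODE}
\lambda(s)\equiv bs\quad\Longleftrightarrow\quad(1-b)\hat f'\hat g=b\hat f\hat g'\ \text{ on }\R.
\end{equation}
If \eqref{linear} is an equality, the linear predictor is optimal against every least favorable noise. All such noises then satisfy \eqref{ODE} with $b=1/(1+t)$.

\begin{theorem}\label{Tmix}
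Let $X=\xi+\tau N$ be a normal mixture with $EX=0$, and let $\ep=t\sigma^2>0$.
\begin{enumerate}
\item[(a)] If the $t$-th convolution power of $X$ exists, then it has a smooth density and is the only least favorable noise.
\item[(b)] Otherwise every least favorable noise is discrete.
\end{enumerate}
Unless $X$ is normal, $F(z)=Ee^{z\xi}$ has complex zeros. If one of them has multiplicity $k$, then case (a) requires $kt\in\Z$. In particular, if $F$ has a simple zero, then case (a) occurs exactly when $t$ is an integer.
\end{theorem}

\noindent{\sc Proof.} Suppose that $\hat g=\hat f^{\,t}$ near the origin. A characteristic function that is analytic at the origin is either entire or has a singularity on the imaginary axis, at the boundary of its strip of regularity \cite[Theorem 7.1.1]{Lukacs}. Since $\hat f$ is entire and positive on that axis, $\hat f^{\,t}$ continues analytically along all of it. So $\hat g$ is entire, and
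\begin{equation}\label{logder}
\hat g'/\hat g=t\hat f'/\hat f\quad\text{on }\C.
\end{equation}
By \eqref{ODE}, $g$ attains the bound \eqref{linear}. Any other least favorable law satisfies \eqref{ODE} with the same $b$. Its characteristic function thus equals $\hat g$ near the origin, and hence everywhere. By \eqref{logder}, $\log|\hat g|-t\log|\hat f|$ is constant off a discrete subset of $\C$, so $|\hat g|=|\hat f|^t$. This has Gaussian decay on $\R$, which proves (a).

Residues in \eqref{logder} show that $kt$ is an integer. If $F$ has no zeros, Hadamard's theorem makes $\log F$ affine, so $\xi$ is constant. This proves the final assertions.

For (b), let $g$ be least favorable and not discrete. By Proposition \ref{Popt}, its support has a finite accumulation point. By \eqref{tempered} and \eqref{Rformula}, $R$ is entire. Since $R=Q$ on the support, $R=Q$ everywhere. Theorem \ref{Trig} gives $\lambda(s)=bs$ with $b=\sqrt\gamma$. By \eqref{ODE}, $\hat g=\hat f^{(1-b)/b}$ near the origin, and comparing variances gives $(1-b)/b=t$. So the convolution power exists.\hfill$\square$

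\section{What happens for a generic signal?}\label{Sgen}

Give $\sS_+$ the topology of $\sS$. Probability densities form a closed subset of $\sS$, and positivity on a compact interval is an open condition. So $\sS_+$ is a $G_\delta$ subset of a Fr\'echet space, and Baire's theorem holds in it.

\begin{theorem}\label{Tgen}
There is a dense $G_\delta$ set $\mathcal G\subset\sS_+$ such that, whenever the density of $X$ lies in $\mathcal G$, the following hold for every $t>0$, with $\ep=t\sigma^2$.
\begin{enumerate}
\item[(a)] If $t$ is an integer, the only least favorable noise is the sum of $t$ independent copies of $X-EX$.
\item[(b)] If $t$ is not an integer, every least favorable noise is discrete, and the inequality \eqref{linear} is strict.
\end{enumerate}
\end{theorem}

\noindent{\sc Proof.} For an integer $m\ge2$, let $I_m$ be the compact set of $t\in[0,m]$ at distance at least $1/m$ from $\Z$. Let $\mathcal B_m$ consist of those $f\in\sS_+$ for which there exist $t\in I_m$, a least favorable law for this $t$, and a point $y_0\in[-m,m]$, such that
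\begin{equation}\label{flat}
R^{(j)}(y_0)=0\quad\text{for all }j\ge3.
\end{equation}
Let $\mathcal B_m'$ be the closed set of $f$ for which $\hat f$ has a zero of infinite order in $[-m,m]$. We show that all these sets are closed and nowhere dense, and take $\mathcal G$ to be the complement of their union.

\smallskip
\emph{The set $\mathcal B_m$ is closed.} Suppose first that $f_k\to f$ in $\sS_+$ and $g_k\to g$ weakly. The corresponding functions $m_0,m_1,m_2$ converge locally uniformly. So do the predictors $\lambda_k$, since the limiting $m_0$ is positive. The last integrand in \eqref{D} lies between $0$ and $m_2$, and $\int m_2=EX^2$ converges. Generalized dominated convergence gives $D(f_k,g_k)\to D(f,g)$.

Now let $f_k\in\mathcal B_m$ tend to $f$, with witnesses $t_k,g_k,y_k$ and variance bounds $\ep_k$. Along a subsequence, $t_k\to t\in I_m$, $y_k\to y_0$, and $g_k\to g$ weakly. The law $g$ has mean zero and variance at most $\ep=\lim\ep_k$. Any law feasible for $\ep$ becomes feasible for $\ep_k$ after scaling by $\sqrt{\ep_k/\ep}$. The continuity of $D$ therefore shows that $g$ is least favorable for $f$.

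The bound \eqref{tempered} holds uniformly in $k$, and $f_k\to f$ in $\sS$. By \eqref{Rformula}, each derivative of the risk $R_k$ converges locally uniformly to that of $R$. Thus \eqref{flat} passes to the limit, and $f\in\mathcal B_m$.

\smallskip
\emph{The sets are nowhere dense.} Let $f$ be the density of a normal mixture for which $F$ has a simple zero. Since $\hat f$ is entire, $f\notin\mathcal B_m'$. If \eqref{flat} held, the entire function $R$ would be a polynomial. It agrees with $Q$ on an infinite set, so $R=Q$. As in the proof of Theorem \ref{Tmix}, the $t$-th convolution power would exist, and $t$ would be an integer. Hence $f\notin\mathcal B_m$.

Such mixtures are dense in $\sS_+$. Indeed, if $\phi_\tau$ is the density of $\tau N$, then $f*\phi_\tau\to f$ in $\sS$ as $\tau\downarrow0$, for any $f\in\sS_+$. Fix $\tau$, and let $\nu$ be the law on $\{j\delta:|j|\le J\}$ with weights proportional to $f(j\delta)$. As $\delta\to0$ and $J\delta\to\infty$, $\nu$ converges weakly to the law with density $f$, and its moments of each order stay bounded. So $\nu*\phi_\tau\to f*\phi_\tau$ in $\sS$. For $\xi\sim\nu$, the function $e^{J\delta z}F(z)$ is a polynomial in $e^{\delta z}$ with positive coefficients. An arbitrarily small change of the weights makes its discriminant nonzero, and then the zeros of $F$ are simple.

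\smallskip
\emph{Conclusion.} By Baire's theorem, $\mathcal G$ is a dense $G_\delta$. Let $f\in\mathcal G$, and let $g$ be least favorable.

Suppose that $t$ is not an integer. If the support of $g$ accumulated at $y_0$, the smooth function $R-Q$ would vanish there to infinite order. Then \eqref{flat} would hold, and $f$ would lie in some $\mathcal B_m$. With Proposition \ref{Popt}, this shows that $g$ is discrete. Equality in \eqref{linear} would make $\lambda$ affine and $R$ quadratic, which again gives \eqref{flat}. This proves (b).

Suppose that $t$ is an integer, and center $X$. Then \eqref{linear} is an equality, so $\hat f\hat g'=t\hat f'\hat g$. Near the origin $\hat g=\hat f^{\,t}$ is smooth. Hence $g$ has all moments, and $\hat g$ is smooth on $\R$. The zeros of $\hat f$ have finite order, so they are isolated. On each complementary interval, $\hat g$ is a constant multiple of $\hat f^{\,t}$. At a zero of order $k$, continuity of the derivative of $\hat g$ of order $kt$ forces the constants on the two sides to agree. So $\hat g=\hat f^{\,t}$ on $\R$, which proves (a).\hfill$\square$

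\section{Examples.}\label{Sex}

\subsection{$X$ is almost normal.}

For normal $X$, the least favorable noise is normal for every $t$. Now let $X=N+\xi$, where $\xi=\pm\delta$ with equal probabilities. The zeros of $F(z)=\cosh\delta z$ are simple. By Theorem \ref{Tmix}, however small $\delta>0$ may be, every least favorable noise is discrete for every non-integer $t$. For $\delta<1$ this signal is symmetric and strongly log-concave, and has an entire density. So none of these properties prevents discreteness.

\subsection{$X$ is a smoothed lattice variable.}

Add an independent non-degenerate normal variable to $\xi$. If $\xi$ is Bernoulli, or uniform on two or more consecutive integers, then $F$ has simple zeros. The least favorable noise is then discrete exactly when $t\notin\Z$. If $\xi$ is the sum of $k$ independent copies of such a variable, it is discrete exactly when $kt\notin\Z$. This covers the smoothed versions of the binomial, uniform and triangular examples of \cite{EKR}.

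\subsection{$X$ is uniform on an interval.}

Our last example is neither discrete nor a convolution power when $t<1$. It is an explicit solution with a nonlinear predictor.

\begin{proposition}
Let $X$ be uniform on $[-1,1]$, and let $\ep=a^2/3$ with $0<a\le1$, so that $t=a^2$. Then the uniform law on $[-a,a]$ is least favorable, and $M(\ep)=a^2/3-a^3/6$.
\end{proposition}

\noindent{\sc Proof.} We use the verification method of \cite[Theorem 1]{EKR}. For this noise, $E[Y|S=s]$ is
\[
\psi(s)=\tfrac12\operatorname{sgn}(s)\,(|s|-1+a)^+,
\]
and we keep this formula for all real $s$. The predictor $s-\psi(s)$ has the even risk function $R(y)=\frac12\int_{y-1}^{y+1}(y-\psi(s))^2\,ds$. Put
\[
Q(y)=(1-a)y^2+\int_{(y-a)/2}^{(y+a)/2}(y-w)^2\,dw=\frac{a^3}{12}+\Bigl(1-\frac{3a}4\Bigr)y^2.
\]
The substitution $w=\psi(s)$ shows that $R=Q$ on $[0,a]$, and that
\[
Q(y)-R(y)=\int_{(y+a)/2}^y(y^2-w^2)\,dw\ge0\qquad(a\le y\le2-a).
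\]
For $y\ge2-a$ we have $R(y)=\frac14(y+1-a)^2+\frac1{12}$, so $(Q-R)'(y)=\frac12(1-a)(3y-1)\ge0$. Thus $R\le Q$ everywhere. Every feasible noise therefore has prediction error at most $a^3/12+(1-3a/4)\ep=a^2/3-a^3/6$, and the uniform law on $[-a,a]$ attains this value.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ARB} E. Akyol, K. Rose and T. Ba\c{s}ar. On optimal jamming over an additive noise channel. arXiv:1303.3049, 2013.
\bibitem{AVR} E. Akyol, K. Viswanatha and K. Rose. On conditions for linearity of optimal estimation. \emph{IEEE Trans. Inform. Theory} 58 (2012), 3497--3508.
\bibitem{CS} G. Casella and W. E. Strawderman. Estimating a bounded normal mean. \emph{Ann. Statist.} 9 (1981), 870--878.
\bibitem{Das} A. Das. Capacity-achieving distributions for non-Gaussian additive noise channels. \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2000.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99 (1994), 277--303.
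\bibitem{DBPS} A. Dytso, R. Bustin, H. V. Poor and S. Shamai. On the structure of the least favorable prior distributions. \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2018.
\bibitem{EKR} P. A. Ernst, A. M. Kagan and L. C. G. Rogers. The least favorable noise. \emph{Electron. Commun. Probab.} 27 (2022), 1--11. arXiv:2103.09794.
\bibitem{FA} J. Fahs and I. Abou-Faycal. On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints. arXiv:1602.00878, 2016.
\bibitem{Ghosh} M. N. Ghosh. Uniform approximation of minimax point estimates. \emph{Ann. Math. Statist.} 35 (1964), 1031--1047.
\bibitem{Hor} L. H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem{Huang} D. Huang. The existence of the least favorable noise. arXiv:2303.09023, 2023.
\bibitem{Levin} B. Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
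\bibitem{Lukacs} E. Lukacs. \emph{Characteristic Functions}, 2nd edition. Griffin, 1970.
\bibitem{Smith} J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. \emph{Inform. Control} 18 (1971), 203--219.
\bibitem{Titch} E. C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}, 2nd edition. Oxford University Press, 1986.
\end{thebibliography}

\end{document}
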